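\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\APL}{\overline{\mathrm{PL}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}

\title{Decoy Matching: Model Privacy against\\ Every Known Attacker with Subquadratic Memory}
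\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model owner who knows how a thief will train can tailor small perturbations of the responses to that training algorithm. Such defenses have been analyzed one algorithm at a time, which leaves open whether a better designed algorithm would resist them. We answer this question for Gaussian multi-index models in dimension $d$. Against every known one-pass algorithm with $o(d^2)$ bits of memory, and for any number $n\ge d$ of queries, a defense with vanishing utility loss hides everything that iterated sliced inverse regression cannot find. For phase retrieval and all other models with an even link function, the attacker does asymptotically no better than a constant predictor. Once $n\ge d^2$, the defender can even make the attacker output exactly the model it would have learned from decoy responses, and this extends to multiple passes. The results need no hardness assumption and no bound on running time. Matching attacks identify the optimal privacy level for every link function and show that the memory threshold is sharp up to a logarithmic factor. We also determine how this threshold changes when the attacker keeps a secret random seed.
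\end{abstract}

\section{Introduction}

A prediction service exposes its model to theft, because a user can train a copy on the responses \citep{tramer}. The owner can perturb the responses, but benign users then receive a worse service. \citet{wang} formalized this conflict as \emph{model privacy}. A defense is judged by its privacy level, which is the risk of the stolen model, subject to a bound on its utility loss, which is the average size of the perturbations.

A central lesson of their work is that perturbations should depend on the queries and on the attacker's learning algorithm. Against polynomial regression with model selection, for example, their Order Disguise mechanism makes the ratio of privacy level to utility loss diverge. Several empirical defenses follow the same principle by targeting the attacker's gradients \citep{orekondy,mazeika}. Each of these defenses exploits the details of one learning rule. It is therefore unclear whether they reveal a real limitation of attackers or only flaws that could be repaired. This is the question raised by \citet{wang} of which attacks are easier to defend against.

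An attacker with unlimited resources is hard to manipulate, since least squares over the true class has risk comparable to the utility loss. So the answer must involve a resource, and we show that memory is one such resource. Stochastic gradient descent (SGD) and its variants carry only a working state from one example to the next. We study all algorithms of this kind, with arbitrary update rules, when the protected model depends on a fixed number of linear projections of a $d$-dimensional Gaussian input. Related work is discussed in Appendix~\ref{app:related}.

We make three contributions. \textbf{First,} we propose a mechanism called Decoy Matching. It returns nearly correct responses that drive the attacker to the same final state as uninformative decoy responses would. We prove that it succeeds against every known algorithm whose memory times number of passes is small compared with $d^2$ and with the number of queries. For one pass, a variant needs only the first condition. \textbf{Second,} we find the exact privacy level that vanishing utility loss can buy against one-pass attackers, for every link function. It is the variance left unexplained by iterated sliced inverse regression. \textbf{Third,} we show that the hypotheses are needed. The protection disappears at $O(d^2\log d)$ bits of memory, and it can disappear at $O(d^2\log d/N)$ bits if the attacker secretly chooses among $N$ algorithms.

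For instance, take $f^*(x)=(w^\T x)^2$. Without defense, online SGD steals this model with nearly linear memory and nearly linearly many queries \citep{benarous,tan}. Under our defense, no known one-pass algorithm with $o(d^2)$ bits improves on a constant predictor, even with exponentially many queries and a utility loss that tends to zero. To our knowledge, this is the first unconditional guarantee of this kind that covers arbitrary update rules. It is a statement about what defenses can achieve: we do not claim that the mechanism is computationally efficient.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:known} treats a known learning algorithm and contains the main results. Section~\ref{sec:unknown} treats an algorithm chosen in secret, and Section~\ref{sec:con} concludes. The proofs of the theorems are in Appendices~\ref{app:lemmas}--\ref{app:attacks}.

\section{Formulation of the Problem}\label{sec:form}

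\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_2$ for the $L_2$ norm under the standard Gaussian distribution. The orthogonal projection onto a subspace $V$ is $P_V$, and $\dist$ is the Hamming distance. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[tb]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$n$, $d$, $m$ & Number of queries, input dimension, number of indices\\
$\sigma$, $W$, $f_W$ & Link function, secret index matrix, defender's model\\
$T$, $S$, $p$ & Learning algorithm, its memory in bits, its number of passes\\
$M$, $u_n(M)$ & Defense mechanism and its utility loss\\
$V_\sigma$, $H(\sigma)$ & Exposed subspace and protectable variance\\
\bottomrule
\end{tabular}
\caption{Main symbols.}\label{tab:notation}
\end{table}

\subsection{Threat Model and Objectives}

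We use the batch setting of \citet{wang} with squared error loss. The following assumptions hold throughout.

\begin{assumption}[IID Batch Queries]
Benign users and the attacker send a batch of IID queries $X_1,\dots,X_n\sim N(0,I_d)$.
\end{assumption}

\begin{assumption}[Multi-Index Model]
The defender's model is $f_W(x)=\sigma(Wx)$, where $W\in\R^{m\times d}$ has orthonormal rows. The link $\sigma:\R^m\to\R$ is Borel with $\|\sigma\|_2<\infty$. It does not vary with $d$ and is known to the attacker.
\end{assumption}

A defense $M$ sees $W$ and the queries and returns $\widetilde Y_i=f_W(X_i)+e_i$. The attacker's algorithm $T$ turns the query-response pairs into a model $\widehat f_n$. The utility loss and the privacy level are
\[
u_n(M)=\sup_W\E\Bigl(\frac1n\sum_{i=1}^n e_i^2\Bigr),\qquad
\PL_n(M\mid T)=\sup_W\E\|\widehat f_n-f_W\|_2^2 .
\]
We write $\APL_n(M\mid T)$ for the same risk averaged over a uniformly distributed $W$. Clearly $\APL_n\le\PL_n$. Our guarantees for the defender concern $\APL_n$, so they apply to a typical model.

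\begin{definition}[Learning Algorithm with Limited Memory]
An algorithm in $\cT(S,p)$ has a state in $\{0,1\}^S$ with a fixed initial value. It makes $p$ passes over the pairs $(X_i,\widetilde Y_i)$ in the order $i=1,\dots,n$. At each step, the new state is an arbitrary measurable function of the old state, the current pair, the position $i$ and the number of the pass. The model $\widehat f_n$ is an arbitrary function of the final state.
\end{definition}

The class contains SGD, momentum methods and Adam for any architecture and loss, once the random seed is fixed. There $S$ counts the bits of the parameters and of the optimizer state. It also contains algorithms that clip or filter responses, validate and restart, or retain selected examples. Neither the program nor the work done within a step is charged to $S$.

\subsection{The Protectable Part of a Model}

Let $Z\sim N(0,I_m)$ and $Y=\sigma(Z)$. Call a subspace $V\subseteq\R^m$ \emph{closed} if $\E(Z\mid Y,P_VZ)\in V$ almost surely. By the tower property,
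\begin{equation}\label{eq:tower}
V\subseteq V'\text{ and }V'\text{ closed}\quad\Longrightarrow\quad \E(Z\mid Y,P_VZ)\in V'\text{ almost surely}.
\end{equation}
Hence an intersection of closed subspaces is closed. Since $\R^m$ is closed, there is a smallest closed subspace.

\begin{definition}[Protectable Variance]
The \emph{exposed subspace} $V_\sigma$ is the smallest closed subspace. The \emph{protectable variance} is $H(\sigma)=\E\var(Y\mid P_{V_\sigma}Z)$.
\end{definition}

Sliced inverse regression \citep{li91} finds the span of $\E(Z\mid Y)$. One obtains $V_\sigma$ by repeating this step conditionally on the directions already found, until nothing new appears. This hierarchy of subspaces is known from work on sample complexity \citep{troiani,damian,dikz}.

\begin{example}[Even Links]
If $\sigma(-z)=\sigma(z)$, then $V_\sigma=\{0\}$ and $H(\sigma)=\var(Y)$. This covers phase retrieval, networks with quadratic activations and no bias terms, and the XOR of two homogeneous halfspaces.
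\end{example}

\begin{example}[Partly or Fully Exposed Links]
For $\sigma(z)=z_1+z_2^2$, only the first coordinate is exposed and $H(\sigma)=2$. For a monotone link with $m=1$, we have $H(\sigma)=0$.
\end{example}

\section{Defending against a Known Learning Algorithm}\label{sec:known}

\subsection{The Decoy Matching Mechanism}

The defender first creates decoy responses, in which the unexposed indices are replaced by fresh noise. It runs the attacker's algorithm on them. It then returns the most accurate responses that lead to the same final state. Algorithm~\ref{alg:decoy} gives the steps. To keep the search finite, it uses a finite-valued approximation $\sigma^\circ$ of the link.

\begin{algorithm}[tb]
\caption{Defense Mechanism ``Decoy Matching''}\label{alg:decoy}
\begin{algorithmic}[1]
\Require Model $f_W$, algorithm $T$, queries $X_1,\dots,X_n$, budget $U$, link $\sigma^\circ$ with finite range $\cY$
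\State Draw IID $\xi_i\sim N(0,I_m)$ and set $Y_i^0=\sigma^\circ(P_{V_\sigma}WX_i+P_{V_\sigma^\perp}\xi_i)$
\State Run $T$ on the pairs $(X_i,Y_i^0)$, obtaining a final state $s$ and a model $\widehat f_n^{\,0}$
\State Among all $y\in\cY^n$ on which $T$ ends in state $s$, minimize $n^{-1}\sum_i\{y_i-f_W(X_i)\}^2$
\Ensure The minimizer if the minimum is at most $U$, and the unperturbed responses otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:match}
For every link $\sigma$ and $\epsilon\in(0,1)$, there exist $c>0$, $d_0$ and a finite-valued $\sigma^\circ$ with the following property. Let $n\ge d\ge d_0$ and $T\in\cT(S,p)$, where $pS\le c\min(n,d^2)$. Then Decoy Matching with budget $U=\epsilon$ always satisfies $n^{-1}\sum_ie_i^2\le\epsilon$, and for uniformly distributed $W$,
\[
\P\bigl(\widehat f_n=\widehat f_n^{\,0}\bigr)\ge1-\epsilon .
\]
\end{theorem}

For an even link, the decoy responses are independent of both the queries and the model. The attacker thus receives almost correct responses and ends with the very model that it would have fitted to pure noise.

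Exact matching requires memory smaller than the sample size, since the attacker could otherwise memorize the responses. For one pass, this requirement is not needed to obtain privacy.

\begin{theorem}\label{thm:priv}
For every link $\sigma$ and $\epsilon\in(0,1)$, there exist $c>0$ and $d_0$ with the following property. Let $n\ge d\ge d_0$ and $T\in\cT(S,p)$, where $pS\le cd^2$ and either $p=1$ or $pS\le cn$. Then there is a defense $M$ that always satisfies $n^{-1}\sum_ie_i^2\le\epsilon$ and has
\[
\APL_n(M\mid T)\ge H(\sigma)-\epsilon .
\]
\end{theorem}

Two points deserve emphasis. \textbf{1: Privacy is almost free.} When $S=o(d^2)$ and $p=1$, we may let $\epsilon\to0$ slowly. The utility loss then vanishes while the privacy level stays at $H(\sigma)$. \textbf{2: More queries do not help.} Neither theorem has an upper bound on $n$, and the constants do not depend on $n$.

The conclusion extends to models that are only close to having a large protectable variance. Wide ReLU networks are an example.

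\begin{corollary}[Two-Layer ReLU Networks]\label{cor:relu}
Let $\sigma(z)=m^{-1/2}\sum_{j=1}^ma_j\max(z_j,0)$ with $a_j\in\{\pm1\}$. For $n$, $d$ and $T$ as in Theorem~\ref{thm:priv}, with $c$ and $d_0$ depending on $m$, there is a defense with $u_n(M)\le1/m$ and
\[
\APL_n(M\mid T)\ge(1-2/\pi)/4-m^{-1/2}.
\]
\end{corollary}

The number $(1-2/\pi)/4$ is the risk of the best affine predictor. For a wide network, a small utility loss therefore confines the attacker to the accuracy of linear regression.

\begin{remark}[Idea of the Proof]
The defender controls only the responses, and it must succeed for the queries actually sent. We cut the stream into blocks of length $B$, a small multiple of $d$. Within a block, call a response vector acceptable if it leaves the defender no worse off than the decoy does. Let $F(\lambda)$ be the probability of acceptance when each response is correct with probability $\lambda$ and is a fresh decoy otherwise. Then $F$ is a polynomial, and $F(0)$ is rarely very small. The main step shows that limited memory forces $|F|\le e^{\delta B}$, with $\delta$ small, on a fixed \emph{complex} neighborhood of $[0,1-\eta]$. Such a polynomial cannot decay at a much faster exponential rate near $1-\eta$. Hence some acceptable vector is nearly correct.
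\end{remark}

\subsection{Matching Attacks and the Optimal Privacy Level}

Neither the privacy level $H(\sigma)$ nor the quadratic memory threshold can be improved.

\begin{theorem}\label{thm:attack}
For every link $\sigma$ and $\epsilon>0$, there exist $U_0>0$ and an integer $C$ such that the following hold for all large $d$.

(i) For each $n\ge Cd$, there is a one-pass algorithm $T$ with $O(d\log n)$ bits such that $\PL_n(M\mid T)\le H(\sigma)+\epsilon$ for every $M$ with $u_n(M)\le U_0$.

(ii) For $n=Cd$, there is a one-pass algorithm $T$ with $O(d^2\log d)$ bits such that $\PL_n(M\mid T)\le\epsilon$ for every $M$ with $u_n(M)\le U_0$.
\end{theorem}

Theorems~\ref{thm:priv} and~\ref{thm:attack}(i) together give the value of the game in which the attacker commits to an algorithm and the defender responds.

\begin{corollary}[Optimal Privacy Level]
Let $d\to\infty$ with $n/d\to\infty$, $S/(d\log n)\to\infty$ and $S/d^2\to0$. If $U_d\to0$ sufficiently slowly, then for every link $\sigma$,
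\[
\inf_{T\in\cT(S,1)}\ \sup_{M:\,u_n(M)\le U_d}\PL_n(M\mid T)\longrightarrow H(\sigma).
\]
\end{corollary}

Thus additional memory is asymptotically of no use to the attacker throughout the range from nearly linear to subquadratic.

\section{Defending against an Unknown Learning Algorithm}\label{sec:unknown}

Suppose that the defender knows only a list $T_1,\dots,T_N$ of possible algorithms. They may differ in architecture, hyper-parameters or random seed. The relevant quantity is now the product $NS$.

\begin{theorem}\label{thm:secret}
Fix $\sigma$ and $\epsilon\in(0,1)$. There exist $c,U_0>0$ such that the following hold for all large $d$.

(i) Let $n\ge d^2$, $NpS\le cd^2$ and $T_1,\dots,T_N\in\cT(S,p)$. Then a single defense $M$ with $u_n(M)\le\epsilon$ has $\APL_n(M\mid T_j)\ge H(\sigma)-\epsilon$ for all $j$.

(ii) Suppose that $m=1$, that $\sigma$ is even, and that $\E(Z^2\mid Y)$ is not constant. Let $n=d^5$ and $1\le N\le d/\log d$. There are one-pass algorithms $T_1,\dots,T_N$, each with $O(d^2\log d/N)$ bits, such that every $M$ with $u_n(M)\le U_0$ has $N^{-1}\sum_j\APL_n(M\mid T_j)\le\epsilon$.
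\end{theorem}

For phase retrieval, the threshold is therefore $NS\approx d^2$ up to a factor $\log d$. Each secret random bit is worth a doubling of memory. Part (ii) also shows that tailoring is essential: any one defense with small utility loss fails against some deterministic attacker with $O(d\log^2d)$ bits.

\section{Conclusions}\label{sec:con}

For multi-index models, we have determined when attack-specific perturbations give privacy at vanishing cost. Firstly, the vulnerability they exploit cannot be removed by redesigning the update rule, since every known one-pass algorithm with subquadratic memory has it. Secondly, the amount of privacy is exactly $H(\sigma)$. Thirdly, an attacker can escape through memory or through secrecy, and we have quantified the exchange between the two.

Several questions remain open. Our defense uses exhaustive search, and we have not optimized the dependence of $c$ on $\epsilon$. We do not cover multiple passes when $pS$ exceeds $cn$, or passes in different orders. Finally, the defender sees the whole batch before responding. It would be interesting to know whether $H(\sigma)$ remains achievable when each query must be answered immediately.

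\appendix

\section{Related Work}\label{app:related}

\textbf{Provable defenses.} \citet{karchmer} proved limitations of defenses that only monitor queries. \citet{ghazi} study defenses that perturb responses. They show that attackers without resource bounds always succeed, and they protect hashed parities against efficient attackers with chosen queries, in the random oracle model and under the hardness of learning parity with noise. Their defense need not know the attacker. Ours does, and it assumes IID queries, but it is unconditional and applies to models that remain easy to learn under random noise.

\textbf{Learning with limited memory.} Memory-sample tradeoffs \citep{raz,garg,sharan} give lower bounds on the number of honestly labeled examples. Here the honest problem can be easy, and the lower bound holds for arbitrarily many examples. Lower bounds for deterministic or white-box streaming \citep{ajtai,woodruff} let the adversary choose the whole stream. Our defender cannot change the queries and has a vanishing budget for the responses. \citet{mahloujifar} use concentration of measure to turn a small failure probability into a poisoning attack that replaces training examples. Comparing a training run with a run on random labels is a device of \citet{abbe}, who use it for noisy gradient methods.

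\textbf{Multi-index models.} The failure of inverse regression for symmetric links is classical \citep{li91,cook}. The attack in Theorem~\ref{thm:attack}(i) is a streaming version of the iterative schemes in \citet{troiani} and \citet{dikz}. The attack in Theorem~\ref{thm:secret}(ii) stores part of the principal Hessian matrix of \citet{li92}.

\textbf{Techniques.} Lemma~\ref{lem:partition} is a Gaussian analogue of the density-restoring partition of \citet{goos}. Passing to two copies of the responses follows the Cauchy--Schwarz method of \citet{bns}. Complex analysis in a noise parameter was used for population recovery by \citet{moitra}.

\section{Analysis of One Block}\label{app:lemmas}

Fix $m$, $\rho\in(0,1)$ and $K\ge1$, and let $Z\sim N(0,I_m)$. Call $\phi:\R^m\to\mathbb C$ \emph{admissible} if
\[
\E\phi(Z)=1,\quad \E\{\phi(Z)Z\}=0,\quad |\phi|\le K,\quad \operatorname{Re}\phi\ge0,\quad |\operatorname{Im}\phi|\le(1-\rho)/2 .
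\]

\begin{lemma}\label{lem:gauss}
Let $0<\tau\le1/(8K)$. Let $\Theta$ be a symmetric $\ell\times\ell$ matrix whose eigenvalues lie in $[-\rho^2,\tau]$, with at most $k$ of them below $-\tau$. Let $Z_1,\dots,Z_\ell$ be the rows of an $\ell\times m$ matrix with IID $N(0,I+\Theta)$ columns. For admissible $\phi_1,\dots,\phi_\ell$,
\[
\Bigl|\E\prod_{t=1}^\ell\phi_t(Z_t)\Bigr|\le e^{4Km\tau\ell}(1-\rho)^{-mk/2}.
\]
\end{lemma}

\begin{proof}
For $\zeta=a+ib\in\mathbb C^m$, put $\cE_\zeta(z)=\exp(\zeta^\T z-\zeta^\T\zeta/2)$. For bounded $\psi$, put $\widetilde\psi(\zeta)=\E\{\psi(Z)\cE_\zeta(Z)\}$. We have
\[
|\cE_\zeta|=e^{\|b\|^2/2}\cE_a,\qquad \E\cE_\zeta(Z)=1,\qquad \E\{Z\cE_\zeta(Z)\}=\zeta,\qquad \E|\cE_\zeta(Z)|^2=e^{\|\zeta\|^2}.
\]
Suppose that $\E\psi(Z)=0$ and $\E\{\psi(Z)Z\}=0$. If $\|\zeta\|\le1$, the Cauchy--Schwarz inequality gives
\[
|\widetilde\psi(\zeta)|\le\|\psi\|_\infty\bigl(e^{\|\zeta\|^2}-1-\|\zeta\|^2\bigr)^{1/2}\le\|\psi\|_\infty\|\zeta\|^2 .
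\]
Also $|\widetilde\psi(\zeta)|\le\|\psi\|_\infty e^{\|b\|^2/2}$ for every $\zeta$. Hence, for every $\zeta$,
\begin{equation}\label{eq:quad}
|\widetilde\psi(\zeta)|\le\|\psi\|_\infty\|\zeta\|^2e^{\|b\|^2/2}.
\end{equation}
Write an admissible $\phi$ as $\phi'+i\phi''$ with $\phi',\phi''$ real. Since $\phi'\ge0$, we have $|\widetilde{\phi'}(\zeta)|\le e^{\|b\|^2/2}\widetilde{\phi'}(a)$. Apply \eqref{eq:quad} to $\phi'-1$ at $a$ and to $\phi''$ at $\zeta$. This gives
\begin{equation}\label{eq:growth}
|\widetilde\phi(\zeta)|\le e^{\|b\|^2/2}\Bigl(1+K\|a\|^2+\frac{1-\rho}2\|\zeta\|^2\Bigr)\le\exp\Bigl(2K\|a\|^2+\frac{2-\rho}2\|b\|^2\Bigr).
\end{equation}

Split $\Theta=\Theta_+-\Theta_-$ into positive and negative parts. Let $\mathbf a,\mathbf b$ be independent $\ell\times m$ matrices with IID $N(0,\Theta_+)$ and $N(0,\Theta_-)$ columns. Let $\zeta_t$ be the rows of $\mathbf a+i\mathbf b$. We claim that
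\[
\E\prod_t\phi_t(Z_t)=\E\prod_t\widetilde\phi_t(\zeta_t).
\]
In one dimension, averaging $\cE_a(z)$ over $a\sim N(0,h)$ gives the density of $N(0,1+h)$ relative to $N(0,1)$. Averaging $\cE_{ib}(z)$ over $b\sim N(0,h)$ with $h<1$ gives that of $N(0,1-h)$. The claim follows by working in an eigenbasis of $\Theta$. Fubini's theorem applies because $\E\exp(\|\mathbf b\|_F^2/2)<\infty$.

Now integrate \eqref{eq:growth} in the same basis. An eigenvalue $h\ge0$ contributes the factor $(1-4Kh)^{-m/2}$, and an eigenvalue $h<0$ contributes $\{1-(2-\rho)|h|\}^{-m/2}$. These factors are at most $e^{4Km\tau}$ when $|h|\le\tau$. Each remaining factor is at most $(1-\rho)^{-m/2}$, because $(2-\rho)\rho^2\le\rho$.
\end{proof}

For the rest of this appendix, $X\in\R^{B\times d}$, $G\in\R^{d\times m}$ and $\Xi\in\R^{B\times m}$ are independent matrices with IID standard Gaussian entries. We let $Z_1,\dots,Z_B$ be the rows of
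\begin{equation}\label{eq:Z}
\rho XG/\sqrt d+\sqrt{1-\rho^2}\,\Xi .
\end{equation}
The rows of $X$ will be the queries in a block, and $G$ will represent the secret.

\begin{lemma}\label{lem:partition}
Let $s>0$, $\kappa\in(0,1)$ and $B\le\kappa d/16$. Every measurable set $A\subseteq\R^{B\times d}$ splits into a remainder of probability less than $e^{-s}$ and finitely many pieces with the following property. Each piece $A'$ has a subspace $L\subseteq\R^d$ of dimension at most $16s/(\kappa d)$ such that
\[
\P(\|Xu\|^2\ge\kappa d\mid X\in A')\le e^{-\kappa d/8}\quad\text{for every unit vector }u\perp L .
\]
\end{lemma}

\begin{proof}
Suppose that $\P(A)\ge e^{-s}$. For a subspace $L$ of dimension $k$, let $A_L=A\cap\{\|XP_L\|_F^2\ge k\kappa d\}$. Choose $L$ of the largest dimension for which $\P(A_L)\ge\P(A)e^{-k\kappa d/8}$. The zero subspace qualifies. The Chernoff bound for a $\chi^2_{Bk}$ variable gives
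\[
\P(A_L)\le2^{Bk/2}e^{-k\kappa d/4}\le e^{-3k\kappa d/16},
\]
so $k\le16s/(\kappa d)$. If the stated inequality failed for $A'=A_L$ and some $u$, then $L+\R u$ would qualify, contradicting maximality. Remove $A_L$ and repeat. Each piece has probability at least $e^{-3s}$, so the process stops.
\end{proof}

\begin{lemma}\label{lem:summary}
For every $\delta\in(0,1)$, there is $C=C(m,\rho,K,\delta)$ with the following property. If $C(1+S/d)\le B\le d/C$, there is an event $\cR$, determined by $X$, such that $\P(\cR)\ge1-\delta$ and
\[
\Bigl|\E\Bigl\{\ind_\cR\,g(\Pi(X),G)\prod_{t=1}^B\phi_t(Z_t)\Bigr\}\Bigr|\le e^{\delta B}
\]
for all admissible $\phi_t$, all measurable $\Pi$ with at most $2^S$ values, and all measurable $g$ with $|g|\le1$.
\end{lemma}

\begin{proof}
Choose $\kappa\in(0,1)$ so that $\tau=6\sqrt\kappa$ satisfies $8Km\tau\le\delta/2$. Let $\cR=\{\|XX^\T/d-I\|\le\kappa\}$. With probability at least $1-2e^{-B/2}$, all singular values of $X$ lie within $2\sqrt B$ of $\sqrt d$ \citep{davidson}. Thus $\P(\cR)\ge1-\delta$ for large $C$.

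Apply Lemma~\ref{lem:partition} with $s=S+B\log K$ to each set $\cR\cap\{\Pi=v\}$. The remainders contribute at most $2^Se^{-s}K^B\le1$ to the expectation. Fix a piece $A'$ with subspace $L$, and put
\[
P=P_L,\qquad k=\dim L\le\frac{16(1+\log K)B}{\kappa C},\qquad \Lambda(G)=\E\Bigl\{\prod_t\phi_t(Z_t)\Bigm|X\in A',\,G\Bigr\}.
\]
It suffices to prove $\E|\Lambda(G)|\le e^{\delta B/2}$, since $1+e^{\delta B/2}\le e^{\delta B}$ for large $C$.

Let $\omega(G)=\exp\{-(1-\kappa)\|PG\|_F^2/2\}$. Then $\E\omega^{-1}=\kappa^{-mk/2}$ and $\E\omega\le1$. Under the law of $G$ tilted by $\omega$, the columns are IID $N(0,I-\theta P)$, where $\theta=(1-\kappa)/(2-\kappa)$. Write $\E'$ for expectation under this law. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
(\E|\Lambda|)^2\le\kappa^{-mk/2}\,\E'|\Lambda|^2=\kappa^{-mk/2}\,\E'\prod_t\phi_t(Z_t)\overline{\phi_t(Z_t')}.
\end{equation}
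In the last expression, $X$ and $X'$ are independent and conditioned to lie in $A'$. The rows $Z_t'$ are formed as in \eqref{eq:Z} from $X'$, the same $G$, and an independent copy of $\Xi$.

Given $X$ and $X'$, the $2B\times m$ matrix with rows $Z_t,Z_t'$ has IID columns with covariance
\[
I+\Theta=(1-\rho^2)I+\frac{\rho^2}d\begin{pmatrix}X\\X'\end{pmatrix}(I-\theta P)\begin{pmatrix}X\\X'\end{pmatrix}^{\!\T}.
\]
In particular $\Theta\succeq-\rho^2I$. With $D=X(I-P)X'^\T+(1-2\theta)XPX'^\T$, we can write
\begin{equation}\label{eq:theta}
\Theta=\frac{\rho^2}d\begin{pmatrix}XX^\T-dI&D\\D^\T&X'X'^\T-dI\end{pmatrix}-\frac{\theta\rho^2}d\begin{pmatrix}X\\-X'\end{pmatrix}P\begin{pmatrix}X\\-X'\end{pmatrix}^{\!\T}.
\end{equation}
The purpose of the weight $\omega$ is that $0\le1-2\theta\le\kappa$.

Fix $X'$, and take a $1/2$-net of size at most $5^B$ of the unit sphere in the row space of $X'(I-P)$. This space is orthogonal to $L$. By Lemma~\ref{lem:partition}, except with probability $5^Be^{-\kappa d/8}$, we have $\|Xu\|\le\sqrt{\kappa d}$ on the net, and so $\|Xu\|\le2\sqrt{\kappa d}$ on that sphere. Since $\|X\|,\|X'\|\le\sqrt{2d}$, it follows that $\|D\|/d\le3\sqrt\kappa+2\kappa$.

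The first term in \eqref{eq:theta} then has norm at most $\tau$. The matrix subtracted from it is positive semidefinite with rank at most $k$. By Weyl's inequalities, Lemma~\ref{lem:gauss} applies with $\ell=2B$. On the exceptional event we bound the product by $K^{2B}$. Therefore \eqref{eq:cs} gives
\[
(\E|\Lambda|)^2\le\kappa^{-mk/2}\bigl\{e^{\delta B/2}(1-\rho)^{-mk/2}+(5K^2)^Be^{-\kappa d/8}\bigr\}\le e^{\delta B}
\]
for large $C$, as required.
\end{proof}

The next lemma is the main step. It concerns sets of response vectors in which membership can be decided from the secret and a short summary of the queries. Unless such a set is very small, it contains a nearly correct vector.

\begin{lemma}\label{lem:block}
For every $m$, $\rho\in(0,1)$, $\eta\in(0,1/4)$ and $\pi_0>0$, there exist $\delta>0$ and $C$ with the following property. Let $C(1+S/d)\le B\le d/C$. Let $\sigma_1,\dots,\sigma_B$ be finite-valued functions on $\R^m$ with $\E\{Z\mid\sigma_t(Z)\}=0$. Suppose that every atom of the law $\pi_t$ of $\sigma_t(Z)$ has mass at least $\pi_0$. Put $\pi=\bigotimes_t\pi_t$ and $y^*=(\sigma_t(Z_t))_{t\le B}$.

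Let $\cA$ be a random subset of the support of $\pi$. Suppose that for each $y$, the event $\{y\in\cA\}$ is determined by $G$ and by a function $\Pi_y(X)$ with at most $2^S$ values. Then
\[
\P\bigl\{\pi(\cA)\ge e^{-\delta B}\text{ and }\dist(y^*,\cA)>3\eta B\bigr\}\le\eta .
\]
\end{lemma}

\begin{proof}
For an atom $y$ of $\pi_t$, let $\chi_{t,y}(z)=\ind\{\sigma_t(z)=y\}/\pi_t(y)-1$. Define the random polynomial
\[
F(\lambda)=\sum_{y\in\cA}\ \prod_{t=1}^B\pi_t(y_t)\{1+\lambda\chi_{t,y_t}(Z_t)\}.
\]
Then $F(0)=\pi(\cA)$. For $\lambda\in[0,1]$, $F(\lambda)$ is the probability of $\cA$ when each coordinate independently equals $y_t^*$ with probability $\lambda$ and is drawn from $\pi_t$ otherwise.

\emph{Step 1: a bound at complex points.} For complex $\lambda$ with $|\lambda|<1$ and atoms $y,y'$ of $\pi_t$, put
\begin{align*}
Q_t(y,y')&=(1-|\lambda|^2)\pi_t(y)\pi_t(y')+|\lambda|^2\pi_t(y)\ind\{y=y'\},\\
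\phi_{t,y,y'}(z)&=\frac{\pi_t(y)\pi_t(y')}{Q_t(y,y')}\{1+\lambda\chi_{t,y}(z)\}\{1+\bar\lambda\chi_{t,y'}(z)\}.
\end{align*}
Although $\lambda$ is complex, $Q_t$ is a probability distribution. Since $\E\chi_{t,y}(Z)=0$ and $\E\{\chi_{t,y}(Z)\chi_{t,y'}(Z)\}=\ind\{y=y'\}/\pi_t(y)-1$, we have $\E\phi_{t,y,y'}(Z)=1$. As a function of $\sigma_t$, it also satisfies $\E\{\phi_{t,y,y'}(Z)Z\}=0$.

Each value of $\phi_{t,y,y'}$ has the form $(1+\lambda\chi)(1+\bar\lambda\chi')/(1+|\lambda|^2\chi'')$ with $\chi,\chi',\chi''\in[-1,1/\pi_0]$. For $\lambda\in[0,1-\eta]$, this is real, bounded, and bounded below by a positive constant. Let $\mathcal D_r$ be the open $r$-neighborhood of $[0,1-\eta]$ in $\mathbb C$. By uniform continuity, there are $r\in(0,\eta/4)$ and $K$, depending only on $\rho,\eta,\pi_0$, such that all these functions are admissible for $\lambda\in\mathcal D_{2r}$. Now
\[
|F(\lambda)|^2=\sum_{y,y'}\Bigl\{\prod_tQ_t(y_t,y_t')\Bigr\}\,\ind\{y\in\cA,\ y'\in\cA\}\prod_t\phi_{t,y_t,y_t'}(Z_t).
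\]
Apply Lemma~\ref{lem:summary} to each term, with the $2S$-bit summary $(\Pi_y,\Pi_{y'})$. For any given $\delta$ and large $C$, we obtain $\E\{\ind_\cR|F(\lambda)|^2\}\le e^{\delta B}$ for all $\lambda\in\mathcal D_{2r}$.

By the mean value inequality, $\sup_{\mathcal D_r}|F|^2$ is at most $r^{-2}$ times the integral of $|F|^2$ over $\mathcal D_{2r}$. This set has area less than one. Markov's inequality therefore gives
\begin{equation}\label{eq:sup}
\P\Bigl(\sup_{\mathcal D_r}|F|>e^{\delta B}\Bigr)\le\delta+r^{-2}e^{-\delta B}.
\end{equation}

\emph{Step 2: moving from $0$ to near $1$.} Let $I=[1-2\eta,1-\eta]$. Let $\vartheta\in(0,1)$ be the harmonic measure of $I$ in $\mathcal D_r\setminus I$, seen from $0$. The two-constants theorem \citep[Section 4.3]{ransford} states that every polynomial $F$ satisfies
\[
|F(0)|\le\Bigl(\max_I|F|\Bigr)^{\vartheta}\Bigl(\sup_{\mathcal D_r}|F|\Bigr)^{1-\vartheta}.
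\]
Neither $r$ nor $\vartheta$ depends on $\delta$. We may thus set $\delta=\vartheta\eta^2/2$, and then take $C$ so large that the right side of \eqref{eq:sup} is at most $\eta$.

Suppose that $F(0)\ge e^{-\delta B}$ and $\sup_{\mathcal D_r}|F|\le e^{\delta B}$. Then some $\lambda\in I$ has $F(\lambda)\ge e^{-2\delta B/\vartheta}=e^{-\eta^2B}$. At this $\lambda$, each coordinate differs from $y_t^*$ with probability at most $2\eta$. By Hoeffding's inequality, more than $3\eta B$ coordinates differ with probability at most $e^{-2\eta^2B}$. Hence $\cA$ contains a vector within distance $3\eta B$ of $y^*$.
\end{proof}

\section{Proofs for the Defender}\label{app:defense}

Rotate $\R^m$ so that $V_\sigma$ is spanned by the first $m_0$ coordinates. Split $Z=(Z^{(0)},Z^{(1)})$ and the rows of $W$ into $W_0,W_1$ accordingly. Put $m_1=m-m_0$ and $d'=d-m_0$. We may assume $m_1\ge1$. Otherwise $H(\sigma)=0$, and the decoy is itself an accurate rounding of the truth.

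\subsection{Proof of Theorem~\ref{thm:match}}

\emph{Step 1: rounding the link.} Truncate and round the values of $\sigma$ to obtain a finite-valued $\sigma^\circ$ that is close to $\sigma$ in $L_2$. Because $V_\sigma$ is closed and $\sigma^\circ$ is a function of $\sigma$, for almost every $z_0$ we have
\[
\E\{Z^{(1)}\mid\sigma^\circ(z_0,Z^{(1)})\}=0 .
\]
Consider the $z_0$ for which the law of $\sigma^\circ(z_0,Z^{(1)})$ has an atom of mass in $(0,\pi_0)$. Their probability tends to zero with $\pi_0$. For those $z_0$, replace $\sigma^\circ(z_0,\cdot)$ by a constant in its range. This preserves the displayed identity. We can thus arrange that all atoms have mass at least $\pi_0$ and that $\|\sigma-\sigma^\circ\|_2^2\le\epsilon^2/4$.

Let $\Delta\ge1$ bound the diameter of the range $\cY$, and put $\eta=\epsilon^2/(36\Delta^2)$ and $y^\circ=(\sigma^\circ(WX_i))_{i\le n}$. We will show that Step 3 of Algorithm~\ref{alg:decoy} has a feasible point $y$ with
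\begin{equation}\label{eq:goal}
\E\dist(y,y^\circ)\le9\eta n .
\end{equation}
The minimum in that step then has expectation at most $2\|\sigma-\sigma^\circ\|_2^2+18\Delta^2\eta\le\epsilon^2$. The theorem follows by Markov's inequality.

\emph{Step 2: passing to the setting of Lemma~\ref{lem:block}.} Condition on $W_0$ and on all $W_0X_i$. Identify $\ker W_0$ with $\R^{d'}$, and let $x_i$ be the component of $X_i$ in it. We can realize the uniform matrix $W_1$ as $(G^\T G)^{-1/2}G^\T$, where $G\in\R^{d'\times m_1}$ is standard Gaussian. With independent $\Xi_i\sim N(0,I_{m_1})$, put
\[
\sigma_i=\sigma^\circ(W_0X_i,\cdot),\qquad Z_i=\rho G^\T x_i/\sqrt{d'}+\sqrt{1-\rho^2}\,\Xi_i,\qquad y_i^*=\sigma_i(Z_i).
\]
The decoys $Y_i^0$ are independent with laws $\pi_i$, and they are independent of $G$ and of all $x_i$ and $\Xi_i$.

We choose $\rho$ so that, unconditionally, $\P(y_i^*\ne y_i^\circ)\le\eta$ for large $d$. This is possible for two reasons. By the $L_2$ continuity of the Ornstein--Uhlenbeck semigroup,
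\[
\P\bigl\{\sigma^\circ(Z^{(0)},\rho Z^{(1)}+\sqrt{1-\rho^2}\,\Xi_i)\ne\sigma^\circ(Z)\bigr\}\to0\quad\text{as }\rho\to1 .
\]
For fixed $\rho$, the difference $G^\T x_i/\sqrt{d'}-W_1x_i$ tends to zero in probability as $d\to\infty$. Given everything except $\Xi_i$, it therefore changes the law of $Z_i$ by a vanishing amount in total variation. To prove \eqref{eq:goal}, it remains to find a feasible $y$ with $\E\dist(y,y^*)\le8\eta n$.

Take $\delta$ and $C$ from Lemma~\ref{lem:block} for $m_1,\rho,\eta,\pi_0$, and put $B=\lfloor d'/(2C)\rfloor$. Split $\{1,\dots,n\}$ into $J$ consecutive blocks with lengths $B_j\in[B,2B]$. For small $c$ and large $d$, the lemma applies to each block with summaries of $3pS$ bits. We write $X_{[j]}$, $Y^0_{[j]}$, $y^*_{[j]}$ and $\pi_{[j]}$ for the queries, decoys, targets and decoy law in block $j$.

\emph{Step 3: a telescoping bound.} Let $s_0$ be the initial state of $T$. Let $\mathbf s=(s_1,\dots,s_p)$ be its states at the ends of the $p$ passes over the decoy data. Run all passes side by side, starting from $(s_0,\dots,s_{p-1})$. This is a one-pass program with $pS$ bits of state. If a response vector takes it to $(s_1,\dots,s_p)$, then induction over the passes shows that $T$ ends in $s_p$ on that vector. Such a vector is feasible.

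Let $\Gamma_j(v,X_{[j]},y)$ be the state of this program after block $j$, when it enters in state $v$ and receives responses $y$. Let $v_0,\dots,v_J$ be its states at the block boundaries on the decoy data, so that $v_J=\mathbf s$. Let $\Psi_j(v)$ be the least number of disagreements with $y^*$, over blocks $j+1,\dots,J$, of a response sequence that takes $v$ to $\mathbf s$. It is infinite if no such sequence exists. Note that $\Psi_j(v_j)<\infty$ and $\Psi_J(v_J)=0$. Define
\begin{equation}\label{eq:accept}
\cA_j=\bigl\{y\in\operatorname{supp}\pi_{[j]}:\ \Psi_j\bigl(\Gamma_j(v_{j-1},X_{[j]},y)\bigr)\le\Psi_j(v_j)\bigr\},\qquad D_j=\dist(y^*_{[j]},\cA_j).
\end{equation}
The set $\cA_j$ contains $Y^0_{[j]}$, so $D_j\le B_j$. By definition, $\Psi_{j-1}(v_{j-1})\le D_j+\Psi_j(v_j)$. Summing over $j$ gives
\begin{equation}\label{eq:telescope}
\Psi_0(v_0)\le\Psi_J(v_J)+\sum_{j=1}^JD_j .
\end{equation}

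Call block $j$ \emph{light} if $\pi_{[j]}(\cA_j)<e^{-\delta B}$. Condition further on all decoys, and on the $x_i$ and $\Xi_i$ outside block $j$. The function $\Psi_j$ is then determined by $G$ and $\mathbf s$. Hence the event $\{y\in\cA_j\}$ is determined by $G$ and
\[
\Pi_y=\bigl(\mathbf s,\ v_j,\ \Gamma_j(v_{j-1},X_{[j]},y)\bigr),
\]
which is a $3pS$-bit function of the queries in block $j$. By Lemma~\ref{lem:block}, the probability that block $j$ is not light and $D_j>3\eta B_j$ is at most $\eta$. Therefore
\begin{equation}\label{eq:cost}
\E\sum_jD_j\le4\eta n+2B\,\E(\text{number of light blocks}).
\end{equation}

\emph{Step 4: few blocks are light.} Now condition instead on $G$ and on all $x_i$ and $\Xi_i$, so that only the decoys are random. For any function $h$ from a finite set to $[0,\infty]$, any law $\pi$ on that set, and $Y^0\sim\pi$,
\begin{equation}\label{eq:rank}
\P\bigl[\pi\{y:h(y)\le h(Y^0)\}<t\bigr]\le t .
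\end{equation}
Repeat the construction in Step 3 with a fixed vector in place of $\mathbf s$. The functions $\Psi_j$ then do not depend on the decoys, and $v_{j-1}$ depends only on the decoys in earlier blocks. By \eqref{eq:rank}, each block is light with conditional probability at most $e^{-\delta B}$ given the earlier decoys. So at least $\eta J$ blocks are light with probability at most $2^Je^{-\delta\eta BJ}$.

There are $2^{pS}$ possible vectors. By a union bound, for the actual $\mathbf s$ this probability is at most $2^{pS+J}e^{-\delta\eta BJ}$. Since $n/2\le BJ\le n$ and $pS\le cn$, it is at most $\eta$ for small $c$ and large $d$. The expected number of light blocks is thus at most $2\eta J$. By \eqref{eq:telescope} and \eqref{eq:cost}, $\E\Psi_0(v_0)\le8\eta n$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:priv}}

Write $H=H(\sigma)$, and define the shortfall of a model $f$ by $g_W(f)=\max(H-\|f-f_W\|_2^2,0)$. We first show that a model trained on decoys has
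\begin{equation}\label{eq:decoyrisk}
\E g_W(\widehat f_n^{\,0})\le Hm/\sqrt{d'} .
\end{equation}
Let $\bar\sigma(z_0)=\E\sigma(z_0,Z^{(1)})$, $\bar f(x)=\bar\sigma(W_0x)$ and $r_W=f_W-\bar f$, so that $\|r_W\|_2^2=H$. Given $W_0$, the model $\widehat f_n^{\,0}$ is independent of $W_1$. Condition on both $W_0$ and $\widehat f_n^{\,0}$. If $\widehat f_n^{\,0}\notin L_2$, its shortfall is zero. Otherwise write $\widehat f_n^{\,0}-\bar f=tu$ with $\|u\|_2=1$. Then
\[
\|\widehat f_n^{\,0}-f_W\|_2^2=t^2-2t\langle u,r_W\rangle+H\ge H-\langle u,r_W\rangle^2 .
\]
Let $W'$ consist of $W_0$ and a conditionally independent copy $W_1'$ of $W_1$. The maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation \citep[Chapter 10]{janson}. Applied conditionally on $W_0x$, this gives $|\langle r_W,r_{W'}\rangle|\le H\|W_1W_1'^\T\|$. Bounding the operator norm of $\E(r_W\otimes r_W)$ by its Hilbert--Schmidt norm, we get
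\[
\E\langle u,r_W\rangle^2\le\bigl(\E\langle r_W,r_{W'}\rangle^2\bigr)^{1/2}\le H\bigl(\E\|W_1W_1'^\T\|_F^2\bigr)^{1/2}=Hm_1/\sqrt{d'} .
\]
This proves \eqref{eq:decoyrisk}.

Put $\epsilon'=\epsilon/(H+2)$. If $pS\le cn$, apply Theorem~\ref{thm:match} with $\epsilon'$. The attacker's risk is at least $H-Hm/\sqrt{d'}-H\epsilon'$, which exceeds $H-\epsilon$ for large $d$.

Now let $p=1$, with no condition relating $S$ to $n$. Use Steps 1 and 2 of the preceding proof with $\epsilon'$ in place of $\epsilon$. Let $T(y)$ be the model learned from responses $y$. The defender minimizes
\begin{equation}\label{eq:penalized}
\dist(y,y^\circ)/n+g_W(T(y))
\end{equation}
over $y\in\cY^n$. It returns the minimizer if its mean squared perturbation is at most $\epsilon'$, and the unperturbed responses otherwise.

In Step 3, redefine $\Psi_j(v)$ as the minimum, over responses in later blocks, of the number of disagreements with $y^*$ plus $n$ times the shortfall of the final model. Define $\cA_j$ by \eqref{eq:accept}. Then \eqref{eq:telescope} and \eqref{eq:cost} hold as before, with $\Psi_J(v_J)=n\,g_W(\widehat f_n^{\,0})$. The functions $\Psi_j$ no longer depend on the decoys. By \eqref{eq:rank}, each block is light with probability at most $e^{-\delta B}\le\eta$, and no union bound is needed.

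Together with \eqref{eq:decoyrisk}, this shows that the minimum of \eqref{eq:penalized} has expectation at most $7\eta+Hm/\sqrt{d'}\le9\eta$. So \eqref{eq:goal} holds for the minimizer, and the budget is exceeded with probability at most $\epsilon'$. The attacker's risk is at least $H-9\eta-H\epsilon'\ge H-\epsilon$. \qed

\subsection{Proofs of Corollary~\ref{cor:relu} and Theorem~\ref{thm:secret}(i)}

For the corollary, write $\sigma(z)=u^\T z/2+q(z)$, where $u=a/\sqrt m$ and $q(z)=\sum_ja_j|z_j|/(2\sqrt m)$. Put $h_0=\var q(Z)=(1-2/\pi)/4$. Let $q'$ be the conditional expectation of $q(Z)$ given $P_{u^\perp}Z$, and let $\sigma'(z)=u^\T z/2+q'(z)$. The Gaussian Poincar\'e inequality in the direction $u$ gives
\[
\|\sigma-\sigma'\|_2^2\le\E\Bigl(\frac1{2m}\sum_j\operatorname{sign}Z_j\Bigr)^2=\frac1{4m},
\]
where $Z_j$ now denotes the $j$th coordinate of $Z$. The function $q'$ is even, so $\R u$ is closed for $\sigma'$. Hence $H(\sigma')\ge\var q'(Z)\ge h_0-1/(4m)$. Use the defense of Theorem~\ref{thm:priv} for $\sigma'$ with $\epsilon=1/(4m)$. By the triangle inequality, its utility loss for $\sigma$ is at most $1/m$. Likewise, the attacker's risk is at least $h_0-1/(2m)-\sqrt{h_0/m}\ge h_0-m^{-1/2}$.

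For Theorem~\ref{thm:secret}(i), run $T_1,\dots,T_N$ side by side as one algorithm with $NS$ bits. The proof of Theorem~\ref{thm:match}, with $\epsilon'=\epsilon/(H+2)$, matches its entire final state with probability at least $1-\epsilon'$. It therefore matches all $N$ models at once. Apply \eqref{eq:decoyrisk} to each of them. \qed

\section{Proofs for the Attacker}\label{app:attacks}

Write $\|e\|_n^2=n^{-1}\sum_ie_i^2$, and use the same notation for functions evaluated at the queries. Let $U=u_n(M)$. Constants in $O(\cdot)$ may depend on $\sigma$ and $\epsilon$. Each algorithm below outputs a uniformly bounded function, so events of probability $o(1)$ contribute $o(1)$ to its risk.

\subsection{Proof of Theorem~\ref{thm:attack}}

(i) Start with $V=\{0\}$. If $V$ is not closed, then $\E(P_{V^\perp}Z\mid Y,P_VZ)\ne0$. By density, some bounded Lipschitz $\psi$ has $\E\{\psi(Y,P_VZ)P_{V^\perp}Z\}\ne0$. Add this vector to $V$ and repeat. By \eqref{eq:tower}, the process stays inside $V_\sigma$, so it ends at $V_\sigma$.

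Use the successive directions as the first $m_0$ coordinates, and let $w_j^\T$ be the rows of $W$. After rescaling, we obtain bounded Lipschitz functions $\psi_j$ and constants $c_{jl}$, depending only on $\sigma$, such that for $X\sim N(0,I_d)$,
\[
w_j=\E\bigl\{\psi_j(f_W(X),w_1^\T X,\dots,w_{j-1}^\T X)\,X\bigr\}-\sum_{l<j}c_{jl}w_l,\qquad j\le m_0 .
\]
If $m_0=0$, there is nothing to estimate. Otherwise split the stream into $m_0$ nearly equal segments. On segment $j$, compute $\widehat w_j$ from this formula, using the sample mean, the received responses and the earlier estimates. Rounding each summand to a multiple of $1/n$, and clipping it at $\pm n$, requires $O(d\log n)$ bits.

For large $C$, with probability $1-o(1)$, the second moment matrix of the queries in every segment has norm at most $2$ and no clipping occurs. On this event, changing the values of $\psi_j$ by a vector with root mean square $t$ changes the sample mean by at most $\sqrt2\,t$. By the Lipschitz property,
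\[
\|\widehat w_j-w_j\|=O\Bigl(\|e\|_n+\sum_{l<j}\|\widehat w_l-w_l\|+\beta_j+\sqrt d/n\Bigr).
\]
Here $\beta_j$ is the sampling error when the true responses and directions are used, so $\E\beta_j^2=O(d/n)$. The bound holds whatever the dependence of $e$ on the queries. By induction, $\|\widehat W_0-W_0\|_F^2$ has expectation $O(U+d/n)$ on this event.

Choose a bounded Lipschitz $h$ with $\|h-\bar\sigma\|_2\le\alpha$, and output $h(\widehat W_0x)$. The square root of the risk is at most
\[
\sqrt{H(\sigma)}+\alpha+\operatorname{Lip}(h)\,O\bigl(\sqrt{U+d/n}\bigr)+o(1).
\]
Choose first $\alpha$, and then $U_0$ and $C$.

(ii) Choose $h$ with $\|h-\sigma\|_2\le\alpha$, $|h|\le L$ and $\operatorname{Lip}(h)\le L$, and put $h_A(x)=h(Ax)$. The matrices with orthonormal rows have an $(\alpha/L)$-net in Frobenius norm of size $e^{O(d)}$. The attacker clips the responses to $[-L,L]$ and the query coordinates to $[-d,d]$. It stores all $n=Cd$ pairs to precision $1/d$, which takes $O(d^2\log d)$ bits. It outputs the least squares fit $h_{\widehat A}$ over the net.

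Let $A^*$ be the point of the net nearest to $W$, so that $\|h_{A^*}-f_W\|_2\le2\alpha$. For large $C$, with probability $1-o(1)$, no query is clipped and, by Hoeffding's inequality, $\|h_A-h_{A^*}\|_2\le\|h_A-h_{A^*}\|_n+\alpha$ throughout the net. The definition of least squares gives
\[
\|h_{\widehat A}-h_{A^*}\|_n\le2\|e\|_n+2\|f_W-h_{A^*}\|_n+o(1).
\]
The square root of the risk is therefore at most $2\sqrt U+7\alpha+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:secret}(ii)}

Write $W=w^\T$. By hypothesis, some bounded Lipschitz $\psi$ has $\E\{\psi(Y)(Z^2-1)\}=1$. With $\Phi(x)=xx^\T-I$, we have $\E\{\psi(f_W(X))\Phi(X)\}=ww^\T$. Put
\[
\widehat\Omega=\frac1n\sum_i\psi(\widetilde Y_i)\Phi(X_i),\qquad R=\widehat\Omega-ww^\T .
\]
Without perturbations, $\E\|R\|_F^2=O(d^2/n)$. Let $b_i=\psi(\widetilde Y_i)-\psi(f_W(X_i))$ and $\widehat\Sigma=n^{-1}\sum_i\Phi(X_i)\otimes\Phi(X_i)$. The perturbations change $\widehat\Omega$ by at most $\|\widehat\Sigma\|^{1/2}\|b\|_n$ in Frobenius norm. We have $\|\E\widehat\Sigma\|=2$ and $\E\|\widehat\Sigma-\E\widehat\Sigma\|_F=O(d^2/\sqrt n)$. The $b_i$ are bounded and satisfy $|b_i|=O(|e_i|)$. For $n=d^5$, it follows that $\E\|R\|_F^2=O(U)+o(1)$.

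Split the coordinates into $N$ nearly equal groups $I_1,\dots,I_N$. Algorithm $T_j$ accumulates only the columns $\widehat\Omega_{I_j}=ww_{I_j}^\T+R_{I_j}$. It uses $O(\log d)$ bits per entry, which changes $R$ by $o(1)$ with probability $1-o(1)$. It takes a top left singular vector $\widehat w$ of this matrix. It outputs $h(\widehat w^\T x)$, where $h$ is even, bounded and Lipschitz with $\|h-\sigma\|_2\le\alpha$.

Since $\widehat w$ gives the best rank-one approximation, $\|(I-\widehat w\widehat w^\T)w\|\,\|w_{I_j}\|\le2\|R_{I_j}\|_F$. As $d/N\to\infty$, a uniform $w$ has $\|w_{I_j}\|^2\ge1/(4N)$ with probability $1-o(1)$. On that event,
\[
\min_\pm\|\widehat w\pm w\|^2\le32N\|R_{I_j}\|_F^2 .
\]
The average over $j$ of the right side is $32\|R\|_F^2$. The average risk is therefore at most $2\alpha^2+\operatorname{Lip}(h)^2\,O(U)+o(1)$. Choose first $\alpha$ and then $U_0$. \qed

\end{document}
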